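# The missing factor in Hoeffding's inequality for variables bounded only from above

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Talagrand showed that Hoeffding's bound for sums of independent bounded random variables can be multiplied by a Gaussian Mills ratio. We find the factor that replaces it when the summands are bounded only from above, by a number $b$. Our factor is optimal at each fixed number $x$ of standard deviations, in the limit where $b$, and the average variance divided by $b$, are small compared with the standard deviation of the sum. It is the Mills ratio for $x\ge2$, it is $e^{-x^2/2}$ for $x\le\sqrt3$, and in between it is given by a maximum of Poisson probabilities. It comes from the exact solution of the one-sided Chebyshev problem for infinitely divisible laws without positive jumps.

RÉSUMÉ. – Nous déterminons le facteur asymptotiquement optimal dans l'inégalité de Hoeffding pour des variables indépendantes petites et seulement majorées. Il provient d'une inégalité de Tchebychev exacte pour les lois infiniment divisibles sans saut positif.

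## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent centered random variables with $X_i\le b$. Put $S=\sum_{i\le n}X_i$, $\sigma^2=ES^2\in(0,\infty)$ and $\rho^2=\sigma^2/n$. Hoeffding [H, Theorem 3] proved that $P(S\ge t)\le e^{-nH(\rho^2,b,t/n)}$ for $0\le t<nb$, where

$$H(\rho^2,b,y)=\frac{\rho^2+by}{b^2+\rho^2}\log\Big(1+\frac{by}{\rho^2}\Big)+\frac{b^2-by}{b^2+\rho^2}\log\Big(1-\frac yb\Big).$$

Write $\bar\Phi$ for the standard normal tail and $\theta(x)=e^{x^2/2}\bar\Phi(x)$. The letter $K$ stands for positive universal constants, not always the same. Under the additional assumption $|X_i|\le B$, Talagrand [T, Theorem 1.1] obtained

$$P(S\ge t)\le\Big(\theta\Big(\frac t\sigma\Big)+K\frac B\sigma\Big)e^{-nH(\rho^2,b,t/n)},\qquad 0\le t\le\frac{\sigma^2}{KB}.\tag{1.1}$$

His Comment 3 leaves open what holds under Hoeffding's hypotheses alone.

Later work has followed two lines. Fan, Grama and Liu [F-G-L1], [F-G-L2] keep the factor $\theta$, with explicit constants, and replace $|X_i|\le B$ by a condition on moments of order greater than two. Bentkus [B] needs no such condition. He bounds $P(S\ge t)$ by $e^2/2$ times an interpolated binomial tail, and Pinelis [P1], [P2] has related bounds. These comparisons hold for martingales as well, where the constant in [B] cannot be less than 2. They therefore do not identify the right factor for independent sums.

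That factor is not always $\theta$, because rare large negative values produce Poisson limits. For real $k,x\ge0$, let $\Gamma_{k+1}$ be a gamma variable of shape $k+1$, and set

$$\lambda_k(x)=\tfrac14\big(x+\sqrt{x^2+4k}\big)^2,\qquad M_k(x)=P\big(\Gamma_{k+1}\ge\lambda_k(x)\big).$$

For an integer $j$, the number $M_j(x)$ is the probability that a Poisson variable of mean $\lambda=\lambda_j(x)$ is at most $j=\lambda-x\sqrt\lambda$. Define

$$M(x)=\sup_{j=0,1,2,\dots}M_j(x),\qquad\theta_*(x)=e^{x^2/2}M(x).$$

**THEOREM 1.1.** – *Let $X_i\le b$ be independent and centered, with $0<\sigma<\infty$, and put $\beta=\max(b,\rho^2/b)$. For $0\le t\le\sigma^2/(K\beta)$,*

$$P(S\ge t)\le\Big(\theta_*\Big(\frac t\sigma\Big)+K\Big(\frac\beta\sigma\Big)^{1/4}\Big)e^{-nH(\rho^2,b,t/n)}.\tag{1.2}$$

*If also $t\ge K\sigma$, the exponent $1/4$ can be replaced by $1$. At no $x>0$ can $\theta_*(x)$ be replaced by a smaller number, even if the remainder is allowed to be any quantity tending to $0$ with $\beta/\sigma$. Finally,*

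$$\theta_*(x)=e^{-x^2/2}\quad(0\le x\le\sqrt3),\qquad\theta_*(x)>\theta(x)\quad(0\le x<2),\qquad\theta_*(x)=\theta(x)\quad(x\ge2).\tag{1.3}$$

*Comments.* – 1) Talagrand's factor thus survives the removal of the lower bound exactly from two standard deviations on. Up to $\sqrt3$ standard deviations, the limiting bound is the square of Hoeffding's.

2) If $|X_i|\le B$ and $b\le B$, then $\beta\le B$. So for $t\ge K\sigma$ the theorem contains (1.1). For $t\le K\sigma$ our remainder can be larger than that of (1.1) when the latter applies. We do not claim that the exponent $1/4$ is optimal.

3) One cannot replace $\beta$ by $b$. Indeed, Hoeffding's bound is attained at $t=nb$, and this can happen with $t/\sigma$ fixed and $b/\sigma\to0$.

The main step is an inequality with no remainder.

**THEOREM 1.2.** – *Let $W$ be infinitely divisible with no positive jumps, with mean $0$ and variance $1$. Then $P(W\ge x)\le M(x)$ for all $x\ge0$. Equality is attained by a reflected, standardized Poisson variable if $0<x<2$, and by a normal variable if $x\ge2$.*

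*Comments.* – 1) The index of the extremal Poisson law is $j=0$ for $x\le\sqrt3$. It tends to infinity as $x\uparrow2$, since we shall see that $M_j(2)<\bar\Phi(2)$ for every $j$.

2) Poisson and normal laws are known to be extremal for left tails of nonnegative sums when the indicator is replaced by an exponential [P-U] or by a truncated power [P2]. Theorem 1.2 concerns the probability itself. Samuels' conjecture, recently proved by Ling [L], is a problem of the same kind for the opposite tail with only the means given. We do not use it.

**COROLLARY 1.3.** – *For independent centered $X_i\le b$ with $0<\sigma<\infty$, and all $x\ge0$,*

$$P(S\ge x\sigma)\le M(x)+K(b/\sigma)^{1/4}.$$

At $x=3/2$, for example, the limiting bound is $e^{-9/4}\approx0.105$. The limit of Bentkus's bound $\frac{e^2}2\bar\Phi(x)$ is about $0.247$, Cantelli's bound is about $0.308$, and Hoeffding's is about $0.325$.

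Section 2 selects an extremal Lévy measure and gives an exact formula for its tail. Section 3 compares this formula with gamma tails, and Section 4 completes the proofs.

## 2. THE APPROACH

In Sections 2 and 3 we fix $x\ge\sqrt3$ and put $q=x^2$. Let $\nu$ be a finite measure with compact support in $(0,\infty)$, and let $Z=\sum y_i$ be the sum of the points of a Poisson process of intensity $\nu$. Call $\nu$ a *counterexample* if

$$P\big(Z\le EZ-x\sqrt{\operatorname{Var}Z}\big)>M(x).$$

We use two standard facts [L-P, Chapters 4 and 19], for bounded $\chi$ and $\varphi$. Mecke's formula states that

$$E\sum_i\chi(y_i)\varphi(Z)=\int\chi(y)\,E\varphi(Z+y)\,\nu(dy),$$

and similarly for ordered pairs of distinct points. Also, the derivative of $E\varphi(Z)$ when $\nu$ moves in a direction $\dot\nu$ is $\int E[\varphi(Z+y)-\varphi(Z)]\,\dot\nu(dy)$. First-order conditions of the kind that follows are developed in general in [M-Z].

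**PROPOSITION 2.1.** – *If a counterexample exists, then there is one, $\nu$, supported in $(0,1]$, with $\int y^2d\nu=q$ and $s:=\int y\,d\nu-q>0$, which has the following property. Put $U=s-Z$ and $f(y)=y-y^2/2$. For some $c>0$,*

$$P(0\le U<y)\ge cf(y)\tag{2.1}$$

*on the convex hull of the support of $\nu$, with equality on the support.*

*Proof.* – Take a counterexample supported in $[y_0,y_1]$, with $y_0>0$, and let $s=EZ-x\sqrt{\operatorname{Var}Z}$. Clearly $s\ge0$. If $s=0$, the Cauchy–Schwarz inequality gives $\nu(\mathbb R)\ge q$, so the probability is at most $e^{-q}=M_0(x)$. Hence $s>0$.

Keeping $s$ fixed, maximize $P(Z\le s)$ over the measures on $[y_0,y_1]$ such that

$$\int y\,d\nu-x\Big(\int y^2d\nu\Big)^{1/2}\ge s.$$

The probability is weakly upper semicontinuous and tends to $0$ as the mass tends to infinity. So a maximizer $\nu$ exists. Rescale the jumps, together with $s,y_0,y_1$, so that $\int y^2d\nu=q$.

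Let $I(y)=P(0\le U<y)$. The partial sums of an infinite sequence of jumps must cross $s$, so $\int I\,d\nu>0$. The constraint is therefore an equality, since otherwise we could shrink $\nu$.

Now replace $\nu$ by $(1-\varepsilon a)\nu+\varepsilon\delta_y$, with $y\in[y_0,y_1]$. The derivatives of the constraint and of the probability at $\varepsilon=0$ are

$$f(y)-a\int f\,d\nu\qquad\text{and}\qquad a\int I\,d\nu-I(y).$$

Here $\int f\,d\nu=s+q/2>0$. Maximality gives $I\ge cf$ on $[y_0,y_1]$, with $c=\int I\,d\nu/\int f\,d\nu$. Integration shows that equality holds $\nu$-almost everywhere. It holds on the support because $I$ is lower semicontinuous.

Finally, $q\ge y_0\int y\,d\nu\ge y_0q$, so $y_0\le1$. A support point $y>1$ would give $cf(y)=I(y)\ge I(1)\ge cf(1)$, which is false. □

Fix this $\nu$, and write $P_0=P(U\ge0)>M(x)$. Let $\mu$ be $c^{-1}$ times the law of $U$, restricted to $[0,\infty)$. Let $Y$ be an auxiliary variable with law $y^2\nu(dy)/q$. Then $\mu[0,Y)=f(Y)$. Set

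$$\kappa=EY,\qquad F=1-\frac\kappa2,\qquad\bar u=\frac1F\,E\Big[\frac1Y\int_{[0,Y)}u\,\mu(du)\Big],$$

$$\Psi(\tau)=q\tau+qE\,\frac{e^{\tau Y}-1-\tau Y}{Y^2},\qquad m(\tau)=E\Big[\frac1Y\int_{[0,Y)}e^{\tau(Y-u)}\mu(du)\Big].$$

Under the intensity $e^{\tau y}\nu(dy)$, the law of $Z$ has density $e^{-\tau U-\Psi(\tau)}$ with respect to the original law. The probability of $\{Z\le s\}$ thus has derivative $-cq\,m(\tau)e^{-\Psi(\tau)}$ in $\tau$. It decreases from $1$ to $0$ as $\tau$ runs through $\mathbb R$. Hence

$$P_0=\frac{a_+}{a_++a_-},\qquad a_\pm=\frac1F\int_{\pm\tau>0}m(\tau)e^{-\Psi(\tau)}d\tau.\tag{2.2}$$

We compare (2.2) with a model having a single jump size $h\in(0,1]$. Put

$$k(h)=q(1-h)/h^2,\qquad Q(h)=M_{k(h)}(x),\qquad\Psi_h(\tau)=q\tau+q(e^{h\tau}-1-h\tau)/h^2.$$

Then $\lambda_{k(h)}(x)=q/h^2$. The substitution $z=qe^{h\tau}/h^2$ in the gamma integral gives

$$Q(h)=\frac{A_+(h)}{A_+(h)+A_-(h)},\qquad A_\pm(h)=\int_{\pm\tau>0}e^{h\tau-\Psi_h(\tau)}d\tau.$$

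We shall find an $h$ with $P_0\le Q(h)$. This is enough when $x\ge2$. When $x<2$, the number $Q(h)$ may exceed $M(x)$, because $k(h)$ need not be an integer. We then show that $P_0$ falls short of $Q(h)$ by an amount controlled by $\operatorname{Var}Y$ and $\bar u$. The same two quantities bound the distance from $k(h)$ to the integers, and the shortfall turns out to exceed the possible excess.

## 3. ESTIMATES

The first two lemmas concern only the gamma model.

**LEMMA 3.1.** – *On $(0,1]$ we have $(\log A_+)'\le1/(q+1)$ and $(\log A_+)''\ge-0.06$.*

*Proof.* – Let $\tau>0$ have density proportional to $e^{h\tau-\Psi_h(\tau)}$. Put $w=(e^{h\tau}-1)/h$ and $z=w/(1+hw)$. Then $A_+=\int_0^\infty e^{-T(w)}dw$, where $T(0)=0$ and $T'(w)=q(1+w)/(1+hw)$.

We have $-\partial_hT'=zT'$. Since $T$ is convex, $T'(w)\int_w^\infty e^{-T}\le e^{-T(w)}$. Fubini's theorem therefore gives $(\log A_+)'\le Ez$.

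By parts, $1=E[wT'(w)]\ge qE(z+z^2)$. The density of $z$ is proportional to $(1+hw)^2e^{-T}$, which decreases, so $Ez^2\ge\frac43(Ez)^2$. As $q\ge3$, these two inequalities imply $Ez\le1/(q+1)$.

Next, $(\log A_+)''\ge-E\,\partial_h^2\Psi_h(\tau)$. Comparing power series gives $\partial_h^2\Psi_h\le q\tau^3w/10$, because $(j-3)/(j(j-1))\le1/10$ for integers $j\ge4$. By parts,

$$E[\tau^j(q-h+qw)]=jE\tau^{j-1}\qquad(j\ge1).$$

The cases $j=1,2$ give $2E\tau+3E\tau^2\le1$ and $E\tau^2\le E\tau$. So $E\tau^2\le1/5$, and the case $j=3$ gives $qE\tau^3w\le3/5$. □

Let $\{k\}$ be the fractional part of $k$, and put

$$D(k)=\{k\}(1-\{k\}),\qquad\Theta(h)=\frac{h^5}{8q(2-h)^2}D(k(h))\le\frac1{96}.$$

**LEMMA 3.2.** – a) *If $3\le q\le4$, then $Q(h)\le M(x)e^{\Theta(h)}$.*

b) *$M(\sqrt3)=e^{-3}$.*

c) *If $q\ge4$, then $Q(h)<\bar\Phi(x)$.*

Since $M$ is nonincreasing, it follows that $Q(h)\le0.051$ for all $q\ge3$.

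*Proof.* – Suppose first that $3\le q\le4$. Put

$$\gamma=q/4,\qquad d=1-\gamma,\qquad\eta=h/(2-h),\qquad w=d\eta^2/\gamma\le1/3.$$

Then $\lambda=q/h^2=\gamma(1+\eta)^2/\eta^2$ and $k+1=d+\gamma/\eta^2$. Moreover

$$Q=\sqrt{q/2\pi}\;e^LA_+,\qquad e^L=\sqrt{2\pi\lambda}\,\lambda^ke^{-\lambda}/\Gamma(k+1).$$

Binet's formula [W-W, §12.32] reads $\log\Gamma(a)=(a-\frac12)\log a-a+\frac12\log2\pi+J(1/a)$, with

$$J(y)=2\int_0^\infty\frac{\arctan(uy)}{e^{2\pi u}-1}du.$$

On $[0,\infty)$ the function $J$ is nonnegative and concave, and $0\le J'\le1/12$. Substitution yields

$$L=-2\gamma-(2\gamma-1)\log(1+\eta)+\gamma G-R,\qquad G=2\int_0^1\frac{\eta u^2}{1+\eta u}du,\tag{3.1}$$

$$R=J\Big(\frac{\eta^2}{\gamma+d\eta^2}\Big)+d\int_0^1\frac{w(1-u)}{1+wu}du-\frac12\log(1+w).$$

In particular $Q(0+)=\bar\Phi(x)$.

*Proof of* a). Primes now denote derivatives in $\eta$. Expanding in powers of $h/2=\eta/(1+\eta)$, we get

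$$-(1+\eta)^3G''=\sum_{j\ge0}\frac{12\,(h/2)^j}{(j+3)(j+4)}\le1+0.6\eta.$$

The argument of $J$ has second derivative $2(1-3w)/(\gamma(1+w)^3)\ge0$. The integral in $R$ is concave in $w$, with slope at most $1/2$. Hence

$$\gamma R''\le\frac{1-3w}{6(1+w)^3}+d^2-d\,\frac{1-w}{(1+w)^2}\le\frac16+d^2-d\le\gamma\,\frac{1-4d}6.$$

The middle inequality follows from $d\le1/4$ and $6w+w^2\le3$. Adding the contribution of Lemma 3.1, we obtain

$$-(1+\eta)^3(\log Q)''\le0.24+\frac4{4\gamma+1}+d-(0.4-1.4d)\eta+(1+\eta)^3\,\frac{1-4d}6.$$

The right side is convex in each of $\gamma\in[3/4,1]$ and $\eta\in[0,1]$. It is at most $1.49$ at the two corners with $\gamma=3/4$, and at most $1.98$ at those with $\gamma=1$. So it is at most $2\gamma$, and $\log Q+\gamma/(1+\eta)$ is convex in $\eta$.

Consequently, for $h'\le h\le h''$, the value $\log Q(h)$ exceeds the linear interpolation in $\eta$ of $\log Q(h')$ and $\log Q(h'')$ by at most

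$$\frac{q(h-h')(h''-h)}{8(2-h)}.\tag{3.2}$$

Choose $h',h''$ with $k(h'')=j=\lfloor k(h)\rfloor$ and $k(h')=j+1$. The function $k$ is convex and decreasing, and $k(1)=0$. Therefore

$$k(h)-j\ge(h''-h)\,q/h^2,\qquad j+1-k(h)\ge(h-h')\,q(2-h)/h^3.$$

So (3.2) is at most $\Theta(h)$.

*Proof of* b). Take $q=3$, $h'\to0$ and $h''=1$ in (3.2). We have $Q(1)=e^{-3}$ and $\bar\Phi(\sqrt3)<0.042<e^{-3.17}$. This gives

$$3+\log Q(h)\le\frac{1-h}{2-h}\Big(\frac38h-0.34\Big).$$

The right side is negative when $k(h)\ge1$, since then $h<0.8$.

*Proof of* c). Let $q=4$. Then $R\ge0$, and (3.1) gives

$$L+2\le-\sum_{j\ge1}\frac{(h/2)^j}j\Big(1-\frac4{(j+1)(j+2)}\Big)\le-\frac h6-\frac{h^2}{12}.$$

Let $\tau>0$ have density proportional to $e^{-4\tau-2\tau^2}$, and put $g=\tau-\frac23\tau^3\le\frac12$. Then

$$A_+(h)/A_+(0+)\le Ee^{hg}\le1+hEg+0.6h^2Eg^2.$$

The moments $m_j=E\tau^j$ satisfy $m_j+m_{j+1}=jm_{j-1}/4$ for $j\ge1$. Hence $Eg=1/6$, $m_2\le1/12$ and $m_6\le\frac54m_4$. It follows that $Eg^2=m_2-\frac43m_4+\frac49m_6\le1/12$, and so

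$$Q(h)/\bar\Phi(2)\le e^{-h/6-h^2/12}(1+h/6+h^2/20)<1.$$

Thus $M_k(2)<\bar\Phi(2)$ for every real $k\ge0$.

Now fix $k$ and let $x=\sqrt\lambda-k/\sqrt\lambda$ vary. Direct differentiation gives

$$\frac d{d\lambda}\log\frac{M_k'(x)}{\bar\Phi'(x)}=\frac{3-x^2}{2\lambda}-\frac1{\lambda+k},$$

which is negative for $x\ge2$. Therefore $M_k/\bar\Phi$ decreases on $[2,\infty)$. □

We return to the measure $\nu$. As for variance functions of exponential families [Mo], we use the variable

$$p=\Psi'(\tau)/q\in(-s/q,\infty),$$

and regard $v=dp/d\tau=Ee^{\tau Y}$ as a function of $p$. Its derivative $v'=E[Ye^{\tau Y}]/Ee^{\tau Y}$ is nondecreasing, so $v$ is convex. The point $\tau=0$ corresponds to $p=1$, where $v=1$ and $v'=\kappa$. From now on,

$$h=1-v(0)=\int_0^1v'(p)\,dp\in(0,1),\qquad\Delta=\kappa-h\ge0.$$

**LEMMA 3.3.** – *We have*

$$\Delta\ge\frac{0.528}{2-h}\operatorname{Var}Y,\tag{3.3}$$

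$$\frac{Q(h)}{P_0}\ge1+0.949\,\frac{2+h}{4(2-h)}\,\Delta+0.449\,e^{-\Delta/4}\,\frac{0.528}{2-h}\,\bar u.\tag{3.4}$$

*Proof.* – Let $\ell(p)=1-h+hp$, which is the analogue of $v$ for $\Psi_h$. By convexity, $v\le\ell$ on $[0,1]$ and $v\ge\ell$ to the left of $0$. Since $v$ tends to $0$ at $-s/q$, it is defined wherever $\ell>0$.

Put $t_0=\int_0^1dp/v$ and $t_1=\int_0^1dp/\ell$. Then $t_0\ge t_1\ge2/(2-h)$, by Jensen's inequality. The function $\omega(t)=\int_0^tue^{-u}du$ is concave on $[1,2]$, and its values at the endpoints show that $\omega(t)\ge0.264t$ there. So

$$\omega(t_0)\ge\omega(t_1)\ge0.528/(2-h).$$

*Proof of* (3.3). The value $\tau=-t_0$ corresponds to $p=0$. Thus $\varphi(y)=\int_0^{t_0}e^{-ty}dt$ satisfies $E\varphi(Y)=1$ and $EY\varphi(Y)=h$. Hence $\Delta=-\operatorname{Cov}(Y,\varphi(Y))$. It remains to note that $-\varphi'\ge\omega(t_0)$ on $(0,1]$.

*Proof of* (3.4). Put $m_0(\tau)=E[(1-Y/2)e^{\tau Y}]=v(1-v'/2)$. For $\tau\ge0$ we have $m\le m_0$, and $\Psi\ge\Psi_\kappa$ by Jensen's inequality. So

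$$Fa_+\le E[(1-Y/2)\alpha(Y)],\qquad\alpha(y)=\int_0^\infty e^{y\tau-\Psi_\kappa(\tau)}d\tau.$$

Since $\Psi_\kappa'\ge q$, integration by parts gives $(q-1)\alpha''\le2\alpha'$ on $[0,1]$. The function $(1-y/2)(\alpha(y)-\alpha(\kappa))$ is therefore concave there. By Jensen's inequality and Lemma 3.1,

$$a_+\le\alpha(\kappa)=A_+(\kappa)\le e^{\Delta/4}A_+(h).\tag{3.5}$$

For $t>0$, the inequalities $e^{tu}\ge1+tu$ and $Y\le1$ give

$$m(-t)\ge m_0(-t)+te^{-t}F\bar u.\tag{3.6}$$

Expressed in their respective variables $p$, the functions $\Psi$ and $\Psi_h$ become

$$T(p)=q\int_1^p\frac{r\,dr}{v(r)},\qquad T_h(p)=q\int_1^p\frac{r\,dr}{\ell(r)}.$$

The numbers $A_\pm(h)$ are the integrals of $e^{-T_h}$ over $p>1$ and over $p<1$, within $\{\ell>0\}$. The comparison of $v$ with $\ell$ shows that $T\le T_h$ for $p\le1$.

For $p<0$ we have $1-v'/2\ge1-h/2$. On $[0,1]$, both $1-v'/2$ and $e^{-T_h}$ are nonincreasing, and the first has average $1-h/2$. By Chebyshev's integral inequality, the term $m_0$ in (3.6) contributes at least $\frac{2-h}{2-\kappa}A_-(h)$ to $a_-$.

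Consider the other term. Since $v\le\ell$ on $[0,1]$, we have $\Psi'(-t)\ge\Psi_h'(-t)$ for $0\le t\le t_1$. Hence $\Psi(-t)\le\Psi_h(-t)$ there. In the gamma model $dp=-e^{-ht}dt$, and $te^{-(1-h)t}$ increases up to $1/(1-h)\ge t_1$. Chebyshev's inequality now gives

$$\int_0^{t_1}te^{-t}e^{-\Psi_h(-t)}dt=\int_0^1te^{-(1-h)t}e^{-T_h}dp\ge\omega(t_1)\int_0^1e^{-T_h}dp.$$

As $\ell$ increases, $T_h(-p)\ge T_h(p)$ for $p>0$. So at least half of the mass of $e^{-T_h}$ lies on $p>0$. Writing $Q=Q(h)$, we have shown that

$$a_-\ge\big(A_+(h)+A_-(h)\big)\Big[\frac{2-h}{2-\kappa}(1-Q)+\Big(\frac12-Q\Big)\omega(t_1)\,\bar u\Big].$$

To conclude, combine this with (2.2), (3.5), the bound $Q\le0.051$, and

$$\frac{2-h}{2-\kappa}\,e^{-\Delta/4}\ge\exp\Big(\frac\Delta{2-h}-\frac\Delta4\Big)\ge1+\frac{2+h}{4(2-h)}\Delta.\qquad\square$$

It remains to use the fact that a number of jumps is an integer. For every support point $a$ of $\nu$, the equality in (2.1) gives

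$$F\bar u\ge a\,E\big[(f(Y)-f(a))_+/Y\big].\tag{3.7}$$

**LEMMA 3.4.** – *If the support of $\nu$ does not meet $(0.06\kappa,\,0.75\kappa)$, then*

$$D(k(\kappa))\le\Big(\frac1\kappa+\frac{4q(2-\kappa)}{3\kappa^4}\Big)\bar u+\frac{q(1.9+0.5\kappa)}{\kappa^5}\operatorname{Var}Y.$$

*Proof.* – Let $g(u)=E[Y^{-1}1_{\{0\le u<Y\}}]$, and let $\tilde P$ be the probability with density $g(U)/(cF)$. Then $\tilde EU=\bar u$. By Mecke's formula, the first two factorial moment measures of the jumps under $\tilde P$ are

$$r(y)\,\nu(dy)\quad\text{and}\quad r(y+y')\,\nu(dy)\nu(dy'),\qquad\text{where } r(y)=\frac{Eg(U-y)}{cF}.$$

Applying Mecke's formula to $E[(EZ-Z)1_{\{U\ge y\}}]$, and using $EZ-Z=q+U$, we find

$$Fr(y)=\int_{[y,\infty)}(1+u/q)\,\mu(du).\tag{3.8}$$

Since $r(0)=1$, it follows that on the support of $\nu$

$$f(y)\le F(1-r(y))\le(1+y/q)f(y)\le y.\tag{3.9}$$

Call a jump *small* if it is at most $0.06\kappa$, and *large* otherwise. Let $\varepsilon=P(Y\text{ is small})$, and let $N$ be the number of large jumps. Put

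$$\Xi=\sum_{\rm large}(y_i-\kappa),\qquad\zeta=\int_{\rm small}y\,d\nu-\sum_{\rm small}y_i,\qquad C=\int_{\rm large}y\,d\nu-\frac q\kappa.$$

Then $\kappa N=\kappa k(\kappa)+C+\zeta-U-\Xi$. The function $D$ is $1$-Lipschitz and vanishes on the integers, and $D(k)+k^2$ is convex. Jensen's inequality therefore gives

$$D(k(\kappa))\le\frac{\bar u+|C+\tilde E\zeta|+\tilde E|\Xi|}\kappa+\frac{\widetilde{\operatorname{Var}}\,\zeta}{\kappa^2}.\tag{3.10}$$

*The variance.* Let $y\le y'$ be small support points. By (2.1), $\mu[y',y+y')\ge f(y)-yy'$. So (3.8) and (3.9) give

$$r(y+y')-r(y)-r(y')+1\le\frac{(1+y/q)\,yy'}F\le\frac{f(y)f(y')}{F^2}\le(1-r(y))(1-r(y')).$$

The middle step holds because $(1+0.02\kappa)(1-\kappa/2)\le(1-0.03\kappa)^2$. Thus $r(y+y')\le r(y)r(y')$, and

$$\widetilde{\operatorname{Var}}\,\zeta\le\int_{\rm small}y^2d\nu=q\varepsilon.$$

*The mean.* We have

$$\frac{C+\tilde E\zeta}q=E\Big[\frac{(Y-\kappa)^2}{\kappa^2Y};\text{ large}\Big]+E\Big[\frac{1-r(Y)}Y-\frac{2\kappa-Y}{\kappa^2};\text{ small}\Big].$$

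By (3.9), both fractions in the last bracket lie in $[1,2/\kappa]$. The last term is therefore at most $\varepsilon(2-\kappa)/\kappa$ in absolute value.

*The large jumps.* We have $\tilde E|\Xi|\le qE[\,|Y-\kappa|\,r(Y)/Y^2;\text{ large}]$. By (3.9),

$$r(y)\le1-\kappa+\frac{f(\kappa)-f(y)}F.$$

Hence $r(y)/y^2\le(1-\kappa)/\kappa^2$ for $y\ge\kappa$. For $\frac34\kappa\le y<\kappa$,

$$\frac{r(y)}{y^2}-\frac{1-\kappa}{\kappa^2}\le\frac{\kappa-y}{\kappa^3}\Big[\frac{28}9(1-\kappa)+\frac{16}9\,\frac{\kappa(1-7\kappa/8)}{1-\kappa/2}\Big]\le\frac{\kappa-y}{\kappa^3}\Big[\frac{28}9(1-\kappa)+\frac34\Big].$$

Put $\xi=E[(\kappa-Y)_+;\text{ large}]$. Since $EY=\kappa$, we have $E[\,|Y-\kappa|;\text{ large}]\le2\xi+\kappa\varepsilon$ and $\xi\le E(Y-\kappa)_+$. If $\xi>0$, there is a support point in $[\frac34\kappa,\kappa)$, and (3.7) gives

$$(1-\kappa)\xi\le E\big(f(Y)-f(\kappa)\big)_++\tfrac12E(Y-\kappa)_+^2\le\frac{4F\bar u}{3\kappa}+\tfrac12E(Y-\kappa)_+^2.$$

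The resulting bound is trivial if $\xi=0$.

Insert these estimates in (3.10). The coefficient of $\bar u$ is the one stated. The terms in $\varepsilon$ add up to $q(4-2\kappa)\varepsilon/\kappa^2$, and $\varepsilon\le E[(Y-\kappa)^2;\text{ small}]/(0.94\kappa)^2$. So the terms not involving $\bar u$ are at most $q\kappa^{-4}E[\chi(Y)(Y-\kappa)^2]$, where

$$\chi(y)=\begin{cases}2.27(2-\kappa),&y\le0.06\kappa,\\5.2-3.1\kappa,&0.75\kappa\le y<\kappa,\\1+\kappa,&y\ge\kappa.\end{cases}$$

In each case $\kappa\chi\le1.9+0.5\kappa$. The first two cases are quadratic inequalities with negative discriminant, and the third follows from $\kappa\le1$. □

**THEOREM 3.5.** – *For $x\ge\sqrt3$ there is no counterexample.*

*Proof.* – The central limit theorem gives $M\ge\bar\Phi$. If $q\ge4$, then (3.4) and Lemma 3.2 c) yield $P_0\le Q(h)<M(x)$, a contradiction.

Let $3\le q<4$, and write $\Theta=\Theta(h)$. By Lemma 3.2 a), $Q(h)/P_0<e^\Theta\le1+1.006\,\Theta$. Since $\Theta\le1/96$, inequality (3.4) first gives $\Delta\le0.045$, and then

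$$0.943\,\frac{2+h}{4(2-h)}\,\Delta+\frac{0.232}{2-h}\,\bar u<\Theta.\tag{3.11}$$

As $\Theta\le h^5/(96(2-h)^2)$, it follows that $\bar u<0.045h^5/(2-h)$.

Suppose that $a=z\kappa$ is a support point with $0.06\le z\le0.75$. For $a\le y\le1$ we have $f(y)-f(a)\ge(y-a)(1-a)/2$. So (3.7) gives

$$\bar u\ge\frac{a(1-a)(\kappa-a)}{2-\kappa}\ge\frac{z(1-z)^2\kappa^2}{2-\kappa}\ge\frac{0.046\,h^2}{2-h},$$

which is impossible. Hence Lemma 3.4 applies.

We also have $D(k(h))\le D(k(\kappa))+q(2-h)\Delta/h^3$. Using Lemma 3.4, (3.3), $h\le\kappa$ and $q\ge3$, we obtain

$$\Theta\le\frac5{24(2-h)}\,\bar u+\frac1{8(2-h)}\Big(h^2+\frac{1.9+0.5h}{0.528}\Big)\Delta.$$

Now $5/24<0.232$, and the last parenthesis is at most $3.6+1.95h\le1.886(2+h)$. This contradicts (3.11). □

## 4. PROOFS OF THE THEOREMS

*Proof of Theorem 1.2 and of* (1.3). – Let $Z$ be as in Section 2, and let $0<x<\sqrt3$. Scale $Z$ to have variance $x^2$. Add to it an independent Poisson variable of mean $3-x^2$, which vanishes with probability $e^{x^2-3}$. Theorem 3.5 at $\sqrt3$ and Lemma 3.2 b) give

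$$P(Z\le EZ-x^2)\,e^{x^2-3}\le e^{-3}.$$

So the probability is at most $e^{-x^2}=M_0(x)$. The inequality of Theorem 1.2 thus holds for every $x$ when $W$ is a standardized copy of $-Z$. Applying it to Poisson variables shows that $M(x)=e^{-x^2}$ on $[0,\sqrt3]$.

Next, $|M_j'(x)|\le2\sqrt\lambda\,e^{-\lambda}\lambda^j/j!\le K$, where $\lambda=\lambda_j(x)$. So $M$ is Lipschitz. For a general $W$, Kolmogorov's representation reads

$$\log Ee^{iuW}=\int\frac{e^{-iuy}-1+iuy}{y^2}\,\mu_W(dy),$$

where $\mu_W$ is a probability on $[0,\infty)$. Approximate $\mu_W$ weakly by finitely supported probabilities on $(0,\infty)$. This gives $P(W\ge x)\le P(W>x')\le M(x')$ for $0<x'<x$. Now let $x'\uparrow x$.

Lemma 3.2 c) shows that $M=\bar\Phi$ on $[2,\infty)$. The Edgeworth expansion [F, XVI.4], applied to $\Gamma_{j+1}$ as a sum of exponential variables, gives

$$M_j(x)=\bar\Phi(x)+\frac{(4-x^2)e^{-x^2/2}}{6\sqrt{2\pi j}}+o(j^{-1/2}).$$

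For $x<2$ the supremum defining $M(x)$ therefore exceeds $\bar\Phi(x)$ and is attained. □

*Proof of Corollary 1.3.* – We use Lindeberg's replacement method in operator form. Assume $\sigma=1$, put $\sigma_i^2=EX_i^2$, and note that $E|X_i|=2E(X_i)_+\le2b$. For smooth $\varphi$ with bounded derivatives, define

$$\mathcal A_i\varphi(y)=E\varphi(y+X_i)-\varphi(y),\qquad\mathcal B_i\varphi(y)=E\big[\varphi(y-|X_i|)-\varphi(y)+|X_i|\varphi'(y)\big].$$

The operators $1+\mathcal A_i$, $e^{u\mathcal A_i}$ and $e^{u\mathcal B_i}$, for $u\ge0$, are convolutions with probability measures. They commute and contract the supremum norm. By Taylor's formula,

$$\|(e^{\mathcal A_i}-1-\mathcal A_i)\varphi\|\le\tfrac12\|\mathcal A_i^2\varphi\|\le\tfrac14\sigma_i^2\|\mathcal A_i\varphi''\|\le\tfrac12b\sigma_i^2\|\varphi'''\|,$$

$$\|(e^{\mathcal A_i}-e^{\mathcal B_i})\varphi\|\le\|(\mathcal A_i-\mathcal B_i)\varphi\|\le\tfrac13E(X_i)_+^3\|\varphi'''\|\le\tfrac13b\sigma_i^2\|\varphi'''\|.$$

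The product of the $e^{\mathcal B_i}$ corresponds to a variable $W$ as in Theorem 1.2. Telescoping gives $|E\varphi(S)-E\varphi(W)|\le b\|\varphi'''\|$.

Choose $1_{[x,\infty)}\le\varphi\le1_{[x-\delta,\infty)}$ with $\|\varphi'''\|\le K\delta^{-3}$. Since $M$ is Lipschitz and $M(0)=1$, we get $P(S\ge x)\le M(x)+K\delta+Kb\delta^{-3}$. Take $\delta=b^{1/4}$. □

*Proof of Theorem 1.1.* – Assume $\sigma=1$, and write $x=t$ and $H=H(\rho^2,b,x/n)$. By hypothesis, $\beta x$ is as small as we wish. All constants implied by $O(\cdot)$ are universal.

Let $X^*$ be centered with values $b$ and $-\rho^2/b$. Put $\psi(u)=\log Ee^{uS}$ and $\psi_*(u)=n\log Ee^{uX^*}$. The proof of [H, Theorem 3] shows that $\psi\le\psi_*$ on $[0,\infty)$ and that

$$\min_{u\ge0}\,(\psi_*(u)-ux)=-nH.$$

Since $|X^*|\le\beta$, we have $\psi_*''(u)=1+O(\beta u)$ for $0\le u\le1/\beta$. The minimizing $u$ therefore satisfies

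$$u=x+O(\beta x^2),\qquad\psi_*(u)=u^2/2+O(\beta u^3),\qquad nH=x^2/2+O(\beta x^3).\tag{4.1}$$

Let $K_0\ge2$ be a large universal constant. For $x\le K_0$, inequality (1.2) follows from Corollary 1.3 and (4.1) if $\beta\le1$, and from Hoeffding's inequality otherwise.

For $x\ge K_0$ we follow Talagrand's use of the Esscher transform and the Berry–Esseen theorem [T, Section 2]. The additional point is that large negative values lower $\psi$ by enough to pay for the error they cause. Put

$$\delta=\psi_*(u)-\psi(u)\ge0,\qquad V=\beta+\sum_{i\le n}E\big[X_i^2\min(|X_i|,1/u)\big].$$

For $y\le b\le1/u$,

$$e^{uy}\le1+uy+u^2y^2/2+Kbu^3y^2-K^{-1}u^3y^2\min(|y|,1/u).$$

Using $\psi(u)\le\sum(Ee^{uX_i}-1)$ and (4.1), we deduce that

$$V\le K(\beta+\delta/x^3).\tag{4.2}$$

Let $E_u$ denote expectation with respect to $e^{uS-\psi(u)}dP$. Then

$$P(S\ge x)=e^{-nH-\delta}\,E_u\big[e^{-u(S-x)};\,S\ge x\big].\tag{4.3}$$

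If $e^{-\delta}\le\theta(x)$, we are done. Otherwise $\delta\le\log(Kx)$, because $\theta(x)\ge1/(Kx)$. Then (4.2) shows that $xV$ is as small as we wish.

Put $z=y^2\min(|y|,1/u)$. For $y\le b$ we have

$$ye^{uy}=y+uy^2+O(u^2z),\qquad y^2e^{uy}=y^2+O(uz),\qquad|y|^3e^{uy}=O(z).$$

Also $1\le Ee^{uX_i}\le e^{ub}$ and $0\le E_uX_i\le b$. Consequently, under the new measure, $S$ is a sum of independent variables with mean $x+O(x^2V)$ and variance $\tilde\sigma^2=1+O(xV)$. Their third absolute central moments add up to $O(V)$.

By the Berry–Esseen theorem [F, XVI.5], the expectation in (4.3) is within $KV$ of the corresponding Gaussian expectation. The latter equals $e^{-a^2/2}\theta(u\tilde\sigma-a)$, where $a=(E_uS-x)/\tilde\sigma=O(x^2V)$. Since $u\tilde\sigma-a=x+O(x^2V)$ and $|\theta'(y)|\le K/y^2$ for $y>0$ [T, Lemma 3.4], the expectation in (4.3) is at most

$$\theta(x)+KV\le\theta(x)+K\beta+K\delta/x^3\le(\theta(x)+K\beta)(1+\delta),$$

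provided $K_0$ is large enough. As $(1+\delta)e^{-\delta}\le1$, this proves (1.2) with exponent $1$. In this range $\beta\le1$, so the exponent $1/4$ follows as well.

Finally we prove optimality. Fix $x>0$ and an integer $j\ge0$, and let $\lambda=\lambda_j(x)$. Take $X_i=\lambda/n-\varepsilon_i$, where the $\varepsilon_i$ are independent Bernoulli variables of mean $\lambda/n$. For large $n$, the number $b=n^{-1/2}$ is an upper bound for the $X_i$. Then $\beta/\sigma\to0$, and $nH(\rho^2,b,x\sigma/n)\to x^2/2$ by (4.1). Since $\sigma^2\le\lambda$,

$$P(S\ge x\sigma)\ge P\Big(\sum_{i\le n}\varepsilon_i\le j\Big)\longrightarrow M_j(x).$$

Any admissible replacement for $\theta_*(x)$ is therefore at least $e^{x^2/2}M_j(x)$ for every $j$, and hence at least $\theta_*(x)$. □
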